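\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\tr}{^{\mathtt T}}
\newcommand{\Lcon}{\mathcal{L}_{\rm con}}
\newcommand{\Lmon}{\mathcal{L}_{\rm mon}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{alg}{Algorithm}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent{\bf #1: }}{\hfill$\square$\par\medskip}

\begin{document}

\title{Bayes Multiple Decision Functions\\ in Optimal and Subquadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
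\maketitle

\begin{center}\textbf{Abstract}\end{center}
We consider the exact computation of the Bayes action when $M$ binary decisions are made simultaneously and the loss is a cost-weighted sum of a Type I and a Type II component. For a general class of such losses, Wu and Pe\~na showed that $O(M^2\log M)$ operations suffice once two vectors of posterior expectations are available. We reduce this to $O(M^{4/3}\log^{5/3}M)$ for their entire class, and to $O(M\log M)$ for a subclass defined by a concavity condition. The subclass contains the combination of false discovery proportion and missed discovery proportion, the one concrete loss for which their search remained superquadratic. For this loss we prove a matching lower bound of order $M\log M$, for every pair of positive costs. The optimal algorithm rests on a nesting property: a Bayes set of discoveries either contains or is contained in the best set of any prescribed size, unless the latter is itself Bayes. For losses with piecewise monotone weights we bound the cost of the search by the number of halving lines of a planar point set. All algorithms are deterministic, allow ties, and are valid under arbitrary posterior dependence.

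\medskip
\noindent{\bf Keywords}: Bayes action, Computational complexity, False discovery proportion, Halving lines, Missed discovery proportion, Multiple testing.

\section{Introduction}\label{sec:intro}

A microarray or sequencing study typically ends with one yes-or-no decision for each of $M$ variables, where $M$ may be in the tens of thousands. Calling the variables genes, write $\theta_m=1$ if gene $m$ ought to be declared a discovery and $a_m=1$ if it is so declared. A Bayesian analyst chooses the action
$$\ba=(a_1,\dots,a_M)\tr\in\{0,1\}^M$$
that minimizes the posterior expectation of a loss $L(\ba,\btheta)$. The resulting rule is the Bayes multiple decision function (BMDF). When the loss involves a ratio such as the false discovery proportion, the $M$ decisions are coupled, and evaluating the BMDF is a combinatorial optimization problem.

Decision-theoretic treatments of multiple testing include those of M\"uller, Parmigiani, Robert and Rousseau (2004) and Sarkar, Zhou and Ghosh (2008). The closest work is Wu and Pe\~na (2013). Their Theorem 1 covers a general class $\mathcal L$ of losses. It finds the best action with $k$ discoveries for each $k$ and then compares these actions, in $O(M^2\log M)$ operations. Linear-time selection (Blum, Floyd, Pratt, Rivest and Tarjan 1973) immediately reduces this to $O(M^2)$, and we know of no better published bound for the class. A similar two-stage search, also at least quadratic, is used to maximize the expected F-measure under dependence (Waegeman, Dembczy\'nski, Jachnik, Cheng and H\"ullermeier 2014). The usual route to a simpler search is to show that genes may be ranked by their posterior probabilities, as Lewis (1995) did for the F-measure under independence. For the false discovery proportion (FDP) combined with the missed discovery proportion (MDP), Wu and Pe\~na report the order $O(M\log M)$ when the posterior has independent components, and $O(M^2\log M)$ otherwise. Under dependence, ranking by posterior probabilities can give the wrong answer.

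Our main contribution is to show that dependence costs nothing in this search. For a class of losses containing (FDP, MDP), a suitable ranking can be built by repeated median splits, with a score that changes from one split to the next. This takes $O(M\log M)$ operations, and we prove that this order cannot be improved. A second contribution is a bound with exponent $4/3$ for every loss in $\mathcal L$, together with a bound in terms of halving lines for losses with monotone weights. These two bounds adapt established techniques of computational geometry, which are credited where they are used.

Section \ref{sec:setting} describes the decision problem, the classes of losses, and the model of computation. Section \ref{sec:BMDF} states and proves the upper bounds. Section \ref{sec:concrete} determines the exact searching order for three concrete pairs of losses. Section \ref{sec:illus} gives an illustration with a dependent posterior, and Section \ref{sec:conclude} lists what remains open.

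\section{Decision-Theoretic Elements}\label{sec:setting}

\subsection{Multiple Decision Problem}

Let $\Theta=\mathcal A=\{0,1\}^M$ with $M\ge2$, and put
$$\mathcal M=\{0,1,\dots,M\},\qquad \mathcal K=\{1,\dots,M-1\},\qquad \mathcal A_k=\{\ba\in\mathcal A:\ba\tr\one=k\}.$$
Given data $\bx$, a \emph{Bayes action} is a minimizer of $\tilde L(\ba)=E[L(\ba,\btheta)\mid\bx]$. We fix $\bx$ and mostly suppress it. The posterior of $\btheta$, with any nuisance parameters integrated out, may be any distribution on $\Theta$. Simple and composite hypotheses, and independent and dependent data, are therefore treated together.

We identify an action with its set of discoveries $S=\{m:a_m=1\}$. For a vector $\bu$ we write $u(S)=\sum_{m\in S}u_m$.

\subsection{Loss Functions}\label{sec:loss}

The class $\mathcal L$ of Wu and Pe\~na (2013) consists of the losses
\begin{equation}\label{eq:loss}
L(\ba,\btheta)=\sum_{j=0}^1 C_j\,\alpha_j(\ba\tr\one)\,\beta_j(\btheta\tr\one)\,\bg_j(\ba)\tr\bh_j(\btheta).
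\end{equation}
Here $C_j\ge0$, the functions $\alpha_j,\beta_j$ are real-valued, $\bg_j:\mathcal A\to\mathcal A$, and $\bh_j:\Theta\to\Theta$. It is required that $\bg_1(\ba)=\ba_0-A_1\bg_0(\ba)$ for some $\ba_0\in\mathcal A$ and $A_1>0$, and that $\bg_0$ map each $\mathcal A_k$ onto some $\mathcal A_{\tau_0(k)}$. Wu and Pe\~na write only ``into'', but their formula for the Bayes action presupposes ``onto''.

Call the loss \emph{standard} if $\bg_0(\ba)=\ba$ and $\bg_1(\ba)=\one-\ba$, so that $\ba_0=\one$, $A_1=1$ and $\tau_0(k)=k$. With $k=\ba\tr\one$, the usual Type I components are the false positive and false discovery proportions,
$$\mathrm{FP}=\frac{\ba\tr(\one-\btheta)}{M},\qquad \mathrm{FDP}=\frac{\ba\tr(\one-\btheta)}{k\vee1}.$$
The usual Type II components are the false negative, false nondiscovery and missed discovery proportions,
$$\mathrm{FN}=\frac{(\one-\ba)\tr\btheta}{M},\qquad \mathrm{FNP}=\frac{(\one-\ba)\tr\btheta}{(M-k)\vee1},\qquad \mathrm{MDP}=\frac{(\one-\ba)\tr\btheta}{(\btheta\tr\one)\vee1}.$$
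The adjusted version AMDP has denominator $\btheta\tr\one+1$.

We single out two subclasses. Given $\omega:\mathcal K\to(0,\infty)$, call a function $f$ \emph{$\omega$-concave} if
\begin{equation}\label{eq:concave}
\omega(k)\,\frac{f(j)-f(k)}{j-k}\ \ge\ \omega(l)\,\frac{f(l)-f(j)}{l-j}\qquad\text{for all }k<j<l\text{ in }\mathcal K.
\end{equation}
This property is preserved by nonnegative linear combinations. The class $\Lcon$ consists of the standard losses with $\beta_0,\beta_1\ge0$ for which there is an $\omega$ such that
\begin{itemize}
\item[(i)] $\omega\alpha_0$ is nonincreasing and $\omega\alpha_1$ is nondecreasing on $\mathcal K$;
\item[(ii)] $\alpha_0$ and $\alpha_1$ are $\omega$-concave.
\end{itemize}

Constants are $\omega$-concave. So is $1/\omega$ when $\omega$ is convex, because the two sides of (\ref{eq:concave}) are then $-1/\omega(j)$ times the slopes of the chords of $\omega$ over $[k,j]$ and $[j,l]$. Thus (i) and (ii) hold when $\alpha_1$ is a nonnegative constant and $1/\alpha_0$ is positive, convex and nondecreasing. This covers (FDP, MDP), (FDP, AMDP) and (FDP, FN). They also hold when $\alpha_0$ is a nonnegative constant and $1/\alpha_1$ is positive, convex and nonincreasing, as for (FP, FNP). In both cases the $\bh_j$ and the $\beta_j\ge0$ are arbitrary.

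The class $\Lmon(q)$ consists of the standard losses with $\alpha_0>0$ on $\mathcal K$ for which $\mathcal K$ splits into at most $q$ intervals on each of which $\alpha_1/\alpha_0$ is monotone. Every pair formed from the proportions above belongs to $\Lmon(1)$. This remains true if the denominator of the FDP is replaced by any positive nondecreasing function of $k$.

\subsection{Searching Order}

The posterior enters $\tilde L$ only through the vectors
\begin{equation}\label{eq:uv}
\bu=C_0E[\beta_0(\btheta\tr\one)\bh_0(\btheta)\mid\bx],\qquad \bv=C_1E[\beta_1(\btheta\tr\one)\bh_1(\btheta)\mid\bx].
\end{equation}
As in Wu and Pe\~na (2013), the search takes these vectors and the values of $\alpha_0,\alpha_1,\tau_0$ as given. It returns the size $k^*$ of a Bayes action $\ba^*$ and the vector $\bg_0(\ba^*)$, which for a standard loss is $\ba^*$ itself. The \emph{searching order} is the worst-case number of arithmetic operations, comparisons and memory accesses.

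Lower bounds refer to algebraic computation trees. Such a tree may use real constants, the four arithmetic operations and sign tests, and each leaf is labelled by an action. It need be correct only on inputs that come from a posterior. For a fixed loss and fixed $M$, every algorithm in this paper yields such a tree.

\section{Bayes Multiple Decision Functions}\label{sec:BMDF}

For $k\in\mathcal M$ define the score vector
$$\be(k)=\alpha_0(k)\bu-A_1\alpha_1(k)\bv.$$
By (\ref{eq:loss}) and (\ref{eq:uv}), $\tilde L(\ba)=\alpha_1(k)\ba_0\tr\bv+\bg_0(\ba)\tr\be(k)$ on $\mathcal A_k$. The minimum of $\tilde L$ over $\mathcal A_k$ is therefore
\begin{equation}\label{eq:H}
H(k)=\alpha_1(k)\ba_0\tr\bv+\{\text{sum of the $\tau_0(k)$ smallest entries of }\be(k)\}.
\end{equation}
This is the reduction of Wu and Pe\~na. The $k$ smallest of $n$ numbers can be selected in $O(n)$ operations (Blum et al.\ 1973). Hence any single $H(k)$ costs $O(M)$, and so does recovering $\bg_0(\ba^*)$ from a minimizer $k^*$ of $H$. The difficulty is to avoid paying this price $M+1$ times.

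Among $2M$ points of the plane, no three collinear, a \emph{halving pair} is a pair whose connecting line has $M-1$ points on each side. Let $\kappa(2M)$ be the largest possible number of halving pairs.

\begin{thm}\label{thm:main}
For every posterior distribution on $\Theta$, a Bayes action can be found by a deterministic algorithm whose searching order is
\begin{itemize}
\item[(a)] $O(M\log M)$ if $L\in\Lcon$;
\item[(b)] $O(q\,\kappa(2M)\log^2M)$ if $L\in\Lmon(q)$;
\item[(c)] $O(M^{4/3}\log^{5/3}M)$ for every $L\in\mathcal L$.
\end{itemize}
The implied constants are absolute. In (b) and (c) all of $H(0),\dots,H(M)$ are computed.
\end{thm}

Dey (1998) proved that $\kappa(n)=O(n^{4/3})$. Two recent preprints state stronger bounds. OpenAI (2026) gives $O(n^{4/3-\varepsilon_0})$ for some $\varepsilon_0>0$. Gu (2026, Theorem 1.3), as quoted by Cao, Qi and Wang (2027), gives a bound on planar $k$-sets which amounts here to $\kappa(n)=O(n^{1+\varepsilon})$ for every $\varepsilon>0$. Granting the latter, the order in (b) is $O(qM^{1+\varepsilon})$. Theorem \ref{thm:main} itself uses neither preprint. We prove its three parts in turn.

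\subsection{BMDF for Concave Weights}

The best sets of two different sizes need not be nested. The following result shows that nesting does hold when one of the two is a Bayes action.

\begin{prop}\label{prop:nest}
Let $L\in\Lcon$, and let $S$ be a Bayes action with $2\le|S|\le M-2$. Suppose that $S^-\subseteq S\subseteq S^+$ and $|S^-|<k<|S^+|$. Let $T$ consist of $S^-$ and the $k-|S^-|$ genes of $S^+\setminus S^-$ with the smallest scores $e_m(k)$, ties being broken arbitrarily. Then $S\subseteq T$, or $T\subseteq S$, or $T$ is a Bayes action.
\end{prop}

\begin{pf}
By construction, $T$ minimizes $\tilde L$ among the sets of size $k$ lying between $S^-$ and $S^+$. Assume that neither of $S,T$ contains the other. It suffices to exhibit a set of size $k$ between $S^-$ and $S^+$ whose expected loss is at most $\tilde L(S)$. Put $j=|S|$. If $j=k$, then $S$ is such a set.

Otherwise let $f(l)=\alpha_0(l)u(S)+\alpha_1(l)v(S^c)$. Then $\tilde L(S)=f(j)$, and for any set $S'$ of size $l$,
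\begin{equation}\label{eq:exchange}
\tilde L(S')=f(l)+\sum_{i\in S'\setminus S}e_i(l)-\sum_{i\in S\setminus S'}e_i(l).
\end{equation}
The vectors $\bu$ and $\bv$ are nonnegative. By (i), each $\omega(l)e_m(l)$ is nonincreasing in $l\in\mathcal K$. By (ii), $f$ is $\omega$-concave. The indices $k,j-1,j,j+1$ all lie in $\mathcal K$.

Suppose first that $k<j$, and take $m\in T\setminus S$. Since $\tilde L(S\cup\{m\})\ge\tilde L(S)$, equation (\ref{eq:exchange}) gives $e_m(j+1)\ge f(j)-f(j+1)$. Using (\ref{eq:concave}) for the triple $k<j<j+1$, we obtain
$$\omega(k)e_m(k)\ge\omega(j+1)e_m(j+1)\ge\omega(j+1)\{f(j)-f(j+1)\}\ge\omega(k)\,\frac{f(k)-f(j)}{j-k}.$$
Choose $R\subseteq S\setminus T$ with $|R|=j-k$. Gene $m$ was selected from $S^+\setminus S^-$ and the genes of $R$ were not, so $e_i(k)\ge e_m(k)$ for $i\in R$. The set $S\setminus R$ has size $k$, lies between $S^-$ and $S^+$, and satisfies
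$$\tilde L(S\setminus R)=f(k)-\sum_{i\in R}e_i(k)\le f(k)-(j-k)e_m(k)\le f(j).$$

Suppose next that $k>j$, and take $m\in S\setminus T$. Since $\tilde L(S\setminus\{m\})\ge\tilde L(S)$, we have $e_m(j-1)\le f(j-1)-f(j)$. Using (\ref{eq:concave}) for the triple $j-1<j<k$, we obtain
$$\omega(k)e_m(k)\le\omega(j-1)e_m(j-1)\le\omega(j-1)\{f(j-1)-f(j)\}\le\omega(k)\,\frac{f(j)-f(k)}{k-j}.$$
Choose $R\subseteq T\setminus S$ with $|R|=k-j$. Now the genes of $R$ were selected and $m$ was not, so $e_i(k)\le e_m(k)$ for $i\in R$. The set $S\cup R$ has size $k$, lies between $S^-$ and $S^+$, and satisfies
$$\tilde L(S\cup R)=f(k)+\sum_{i\in R}e_i(k)\le f(k)+(k-j)e_m(k)\le f(j).$$
In both cases the required set has been found.
\end{pf}

The proposition does not say which inclusion holds, and the algorithm need not know. If $S\subseteq T$, only the genes inside $T$ remain undecided. If $T\subseteq S$, only those outside $T$ do. The two possibilities involve disjoint sets of genes, so both can be pursued.

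\begin{alg}\label{alg:nest}{\bf (Ranking by Median Splits)}
\begin{enumerate}
\item Set $T_0=\varnothing$ and $T_M=\{1,\dots,M\}$, and apply Step 2 to the pair $(0,M)$.
\item Given $(i,l)$ with $l-i\ge2$, put $k=\lfloor(i+l)/2\rfloor$. Form $T_k$ by adding to $T_i$ the $k-i$ genes of $T_l\setminus T_i$ with the smallest $e_m(k)$. Apply this step to $(i,k)$ and to $(k,l)$.
\item Find a best action of size $1$ and a best action of size $M-1$. Among these two and $T_0,T_1,\dots,T_M$, return one with the smallest $\tilde L$.
\end{enumerate}
\end{alg}

\begin{pf}[Proof of Theorem \ref{thm:main}(a)]
Let $S$ be a Bayes action. If $|S|\in\{0,1,M-1,M\}$, then Step 3 examines an action as good as $S$. Otherwise suppose that no $T_k$ is a Bayes action. We have $T_0\subseteq S\subseteq T_M$. Whenever $T_i\subseteq S\subseteq T_l$ for a pair split in Step 2, Proposition \ref{prop:nest} gives $T_i\subseteq S\subseteq T_k$ or $T_k\subseteq S\subseteq T_l$. Descending the recursion, we reach $T_i\subseteq S\subseteq T_{i+1}$. Then $S$ is one of these two sets, a contradiction.

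Store the genes in an array whose first $k$ entries will form $T_k$. Step 2 rearranges positions $i+1,\dots,l$ by one selection, at cost $O(l-i)$. Each of the $\lceil\log_2M\rceil$ levels of the recursion thus costs $O(M)$. Cumulative sums of $\bu$ and $\bv$ along the final array give all the $\tilde L(T_k)$, so Step 3 costs $O(M)$.
\end{pf}

The algorithm does not use $\omega$. The proof uses nothing about $\bu$ and $\bv$ except nonnegativity, so gene-specific costs and costs depending on effect sizes are also allowed. The recursion resembles the decomposition algorithm of Fujishige (1980) for submodular functions. Here Proposition \ref{prop:nest} lets each split be an exact halving obtained by a single selection.

\subsection{BMDF for Piecewise Monotone Weights}

Represent gene $m$ by the point $\by_m=(u_m,v_m)$. For $t\in\mathbb R$, the \emph{key} of a point $\by=(u,v)$ is $\by[t]=u-tv$. Write $\by\prec_t\by'$ if $\by[t]<\by'[t]$, or if the keys are equal and $v>v'$. This total order on the plane has three elementary properties.
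\begin{itemize}
\item[(O1)] On a finite set it agrees with the strict order of the keys at $t'$, for all $t'>t$ sufficiently close to $t$.
\item[(O2)] The sets $\{\by:\by\prec_t\by_0\}$ and $\{\by:\by\preceq_t\by_0\}$, and their complements, are convex.
\item[(O3)] As $t$ increases, two points change order at most once, at $t=(u'-u)/(v'-v)$.
\end{itemize}
Genes with the same point are ordered by their indices.

For $L\in\Lmon(q)$ and $k\in\mathcal K$, let $t_k=\alpha_1(k)/\alpha_0(k)$, and let $S_k$ consist of the first $k$ genes under $\prec_{t_k}$. Since $e_m(k)=\alpha_0(k)\by_m[t_k]$, we have $H(k)=\tilde L(S_k)$.

\begin{prop}\label{prop:halving}
If $t_k$ is monotone on $\{k_1,\dots,k_2\}\subseteq\mathcal K$, then
$\sum_{k=k_1}^{k_2-1}|S_k\setminus S_{k+1}|\le\kappa(2M)$.
\end{prop}

\begin{pf}
Consider the lines $\ell_m(t)=u_m-(t+\varepsilon)v_m+\varepsilon^2m$. For small $\varepsilon>0$, their values at each $t_k$ are distinct, and the $k$ lowest are those indexed by $S_k$. After reflecting the $t$-axis if necessary and moving the $t_k$ slightly, we may assume that $t_{k_1}<\dots<t_{k_2}$.

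For each $k$ with $k_1\le k<k_2$, add an increasing line that vanishes at $(t_k+t_{k+1})/2$. Make it so steep that it is below every $\ell_m$ at $t_{k_1},\dots,t_k$ and above every $\ell_m$ at $t_{k+1},\dots,t_{k_2}$. Add also $M-k_2$ lines that are below, and $k_1$ lines that are above, every $\ell_m$ at all of $t_{k_1},\dots,t_{k_2}$. There are now $2M$ lines. At $t_k$, exactly $M-k$ added lines are below all the $\ell_m$, and the other added lines are above all of them. Hence $\ell_m$ is among the $M$ lowest lines at $t_k$ if and only if $m\in S_k$.

These strict inequalities survive a small perturbation, so we may assume that no two lines are parallel and no three are concurrent. As $t$ increases, a line leaves the $M$ lowest only at a crossing with $M-1$ lines below it and $M-1$ above it, and one line leaves at each such crossing. The sum in the statement is therefore at most the number of these crossings. Send the line $t\mapsto u-tv$ to the point $(u,v)$. This gives $2M$ points, no three collinear, and distinct crossings of the above kind give distinct halving pairs.
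\end{pf}

We use the following result of Overmars and van Leeuwen (1981). The convex hull of at most $M$ planar points can be maintained under insertions and deletions, with extreme vertices in any given direction reported, in $O(\log^2M)$ operations per update or query. Following a level of an arrangement of lines with two such hulls is an idea of Edelsbrunner and Welzl (1986).

\begin{pf}[Proof of Theorem \ref{thm:main}(b)]
The values $H(0)$ and $H(M)$ cost $O(M)$. Treat each interval of monotonicity $\{k_1,\dots,k_2\}$ separately. Maintain a set $S$, initially $S_{k_1}$, the sums $u(S)$ and $v(S)$, and the hulls of the distinct points of $S$ and of $S^c$. Each point carries the indices of its genes in a balanced search tree. The first or last gene of either set under $\prec_t$ lies at an extreme vertex, and is found in $O(\log^2M)$ operations.

To pass from $S_k$ to $S_{k+1}$, use the order $\prec_{t_{k+1}}$. Move the first gene of $S^c$ into $S$; this gene belongs to $S_{k+1}$. Then, while the first gene of $S^c$ precedes the last gene of $S$, exchange the two. Each exchange removes a gene outside $S_{k+1}$ and inserts a gene of $S_{k+1}$. After $|S_k\setminus S_{k+1}|$ exchanges we have $S=S_{k+1}$, and $H(k+1)$ is read from the two sums.

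By Proposition \ref{prop:halving}, an interval costs $O(\{M+\kappa(2M)\}\log^2M)$. The regular $2M$-gon shows that $\kappa(2M)\ge M$, and the bound follows.
\end{pf}

\subsection{BMDF for General Loss Functions}

For a general loss, both the direction and the number of selected genes may vary erratically with $k$. We handle all values of $k$ as one batch of queries.

\begin{prop}\label{prop:batch}
Let $\by_1,\dots,\by_M$ be points of the plane, not necessarily distinct. Let $\Sigma(t,\tau)$ be the sum of the $\tau$ smallest of $\by_1[t],\dots,\by_M[t]$. Any $M+1$ prescribed values $\Sigma(t,\tau)$ can be computed deterministically in $O(M^{4/3}\log^{5/3}M)$ operations.
\end{prop}

We need the planar case of the partition theorem of Matou\v sek (1992). Let $P$ be a set of $n$ points, and let $z\ge2$ be an integer with $n^{1/3}\le z<n$. Then $P$ can be partitioned into classes $P_i$ with $z\le|P_i|<2z$, each contained in a relatively open simplex $\Delta_i$, so that every line crosses $O(\sqrt{n/z})$ of the simplices. A simplex may be unbounded or one-dimensional, and a line crosses it if it meets it without containing it. For any fixed $\delta>0$, the construction takes $O(n^{1+\delta})$ operations and is deterministic.

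The proof combines this theorem with sorted lists maintained under a moving parameter, as in Basch, Guibas and Hershberger (1999), and with the weighted-median search of Johnson and Mizoguchi (1978).

\begin{pf}
We may assume that $M$ is large and that $\tau\ge1$ in every query. Let $P$ be the set of distinct points, with multiplicities $\mu(\by)$. Put $z=\lceil M^{1/3}\log^{2/3}M\rceil$ and $\rho=\sqrt{M/z}$. If $|P|\le z$, sort $P$ afresh for each query, at total cost $O(Mz\log M)$.

Otherwise apply the partition theorem with $\delta=1/4$, obtaining $G\le M/z$ classes. Intersect the closure of each $\Delta_i$ with a closed box containing $P$. The result $K_i$ is a convex polygon or a segment that contains $P_i$, and it has at least two and at most $O(1)$ vertices. A line that strictly separates two of these vertices crosses $\Delta_i$. Let $Y$ be the list of the $O(G)$ vertices, each labelled by its class. Coincident vertices are kept in a fixed relative order.

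\emph{Stored information.} Process the queries in increasing order of $t$, and keep $Y$ and each $P_i$ in arrays sorted by $\prec_t$. Along each $P_i$ store the cumulative sums of the vectors $\mu(\by)(1,u,v)$. Say that an initial segment $J$ of $Y$ \emph{covers} a class if it contains all the vertices of that class, and \emph{cuts} it if it contains some but not all. For each $J$, store the cut classes in a balanced search tree, and store the sum of $\mu(\by)(1,u,v)$ over the points of the covered classes. Initialization costs $O((M+G^2)\log M)$.

When $Y$ is sorted, every $J$ cuts $O(\rho)$ classes. To see this for nonempty $J$, take $t'$ as in (O1), and let $\lambda$ be the key at $t'$ of the last entry of $J$. The vertices of a cut class have smallest key at most $\lambda$ and largest key at least $\lambda$, and these two keys differ. For small $\eta>0$, one of the two lines $u-t'v=\lambda\pm\eta$ therefore strictly separates two of its vertices. Each of these lines crosses $O(\rho)$ simplices.

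\emph{Advancing $t$.} For each adjacent pair in each array whose second point has the larger $v$, keep the reversal time from (O3) in a priority queue. To move to the next $t$, repeatedly transpose an adjacent pair whose reversal time is at most $t$. These are exactly the adjacent pairs that are out of order under $\prec_t$, so the arrays are sorted when none remains.

A transposition in $P_i$ changes one cumulative sum. A transposition in $Y$ changes one initial segment, and changes the status of at most two classes with respect to it. Either kind changes $O(1)$ entries of the queue, and so costs $O(\log M)$. No pair is transposed twice. The total cost of advancing is thus $O((Gz^2+G^2)\log M)$.

\emph{Counting.} For any point $\by$, let $N(\by)$ be the number of indices $m$ with $\by_m\preceq_t\by$, and let $\sigma(\by)$ be the sum of their keys. Locate the initial segment $J$ of vertices $\preceq_t\by$. By (O2), the classes covered by $J$ contribute all their points, and the classes with no vertex in $J$ contribute none. The contribution of a cut class is found by binary search in its array. Hence $N(\by)$ and $\sigma(\by)$ cost $O(\rho\log M)$.

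\emph{Selecting.} Let $\by^*$ be the $\tau$th point under $\prec_t$, counted with multiplicity. Then $N(\by)\ge\tau$ if and only if $\by\succeq_t\by^*$. A binary search in $Y$, using $O(\log M)$ counts, finds the first vertex $\by^+\succeq_t\by^*$. Such a vertex exists by (O2). Let $J$ be the segment of vertices $\prec_t\by^+$, all of which precede $\by^*$. By (O2), $J$ does not cover the class of $\by^*$. If $J$ contains no vertex of that class, then $\by^*\succeq_t\by^+$, so $\by^*=\by^+$. Thus $\by^*$ equals $\by^+$ or lies in one of the $O(\rho)$ classes cut by $J$.

Take the points of these classes as candidates; they form $O(\rho)$ sorted subarrays. As pivot, take the weighted median of the middle elements of the nonempty subarrays, with weights equal to their lengths. At least a quarter of the candidates are $\preceq_t$ the pivot, and at least a quarter are $\succeq_t$ it. If $N(\text{pivot})\ge\tau$, record the pivot and discard the candidates $\succeq_t$ it. Otherwise discard the candidates $\preceq_t$ it. A round costs $O(\rho\log M)$, and after $O(\log M)$ rounds no candidate is left.

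Every recorded pivot is $\succeq_t\by^*$, and $\by^*$ can be discarded only in a round in which it is recorded. Therefore $\by^*$ is the first among $\by^+$ and the recorded pivots. The answer is
$$\Sigma(t,\tau)=\sigma(\by^*)-\{N(\by^*)-\tau\}\,\by^*[t].$$
The total cost is
$$O\left(M^{5/4}+(Mz+M^2/z^2)\log M+M\sqrt{M/z}\,\log^2M\right)=O(M^{4/3}\log^{5/3}M),$$
as claimed.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:main}(c)]
If $\alpha_0(k)\ne0$, put $t_k=A_1\alpha_1(k)/\alpha_0(k)$. Then $e_m(k)$ is $|\alpha_0(k)|$ times the key at $t_k$ of $\by_m$ or of $-\by_m$, according to the sign of $\alpha_0(k)$. Two applications of Proposition \ref{prop:batch} therefore evaluate (\ref{eq:H}) for all such $k$. If $\alpha_0(k)=0$, then $\be(k)$ is a multiple of $\bv$, and one sorting of $\bv$ with cumulative sums serves all these $k$. It remains to minimize $H$ and make one selection, at cost $O(M)$.
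\end{pf}

\section{Some Concrete Situations}\label{sec:concrete}

We now treat the three pairs studied by Wu and Pe\~na. The costs $C_0,C_1>0$ are fixed as $M$ grows, and we write
$$\bp=E(\btheta\mid\bx),\qquad \bw=E\left(\frac{\btheta}{(\btheta\tr\one)\vee1}\,\Big|\,\bx\right).$$

The lower bounds use a theorem of Ben-Or (1983). There are absolute constants $c_1,c_2>0$ such that any algebraic computation tree deciding membership in a subset of $\mathbb R^M$ with $N$ connected components has depth at least $c_1\log N-c_2M$.

\begin{prop}\label{prop:lower}
Let $L$ be a standard loss. Let $b_0=0,b_1,\dots,b_M$ have nonincreasing increments $\xi_k=b_k-b_{k-1}\in[0,1]$ taking at least $n$ distinct values, and let $\lambda$ be a real number. Suppose that each $\bp\in[0,1]^M$ with $\bp\tr\one=b_M$ is the mean of a posterior for which $(\bu,\bv)$ can be computed from $\bp$ in $O(M)$ operations, and for which
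\begin{equation}\label{eq:major}
\min_S\tilde L(S)\ge\lambda\quad\Longleftrightarrow\quad p(S)\le b_{|S|}\ \text{ for all }S.
\end{equation}
Then every tree that finds a Bayes action for all these posteriors has depth at least $c_1\log(n!)-O(M)$.
\end{prop}

\begin{pf}
Let $W$ be the set of $\bp\in[0,1]^M$ such that $\bp\tr\one=b_M$, $\|\bp\|^2=\|\bxi\|^2$, and $p(S)\le b_{|S|}$ for all $S$. Every rearrangement of $\bxi$ belongs to $W$. Conversely, let $\bp\in W$ be arranged in nonincreasing order, with partial sums $P_k$. Summation by parts gives
$$0=\|\bxi\|^2-\|\bp\|^2=\|\bxi-\bp\|^2+2\sum_{k=1}^{M-1}(b_k-P_k)(p_k-p_{k+1}).$$
All terms on the right are nonnegative, so $\bp=\bxi$. Thus $W$ is a finite set with at least $n!$ points.

Given a tree of depth $D$ for the Bayes action, we can decide membership in $W$ in depth $D+O(M)$. First test the range, sum and norm of $\bp$. If these tests are passed, compute $(\bu,\bv)$, run the tree, evaluate $\tilde L$ at the returned action, and compare it with $\lambda$. Ben-Or's theorem now gives the result.
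\end{pf}

\subsection{FP and FN Loss Functions}

This loss is additive, and the familiar rule that selects gene $m$ when $p_m>C_0/(C_0+C_1)$ is Bayes. Every coordinate must be inspected, so the searching order is exactly $M$, up to constant factors.

\subsection{FDP and FNP Loss Functions}

Here each $e_m(k)$ is the same decreasing function of $p_m$ for all $m$. One sorting therefore gives the order $O(M\log M)$, as Wu and Pe\~na showed. Their procedure turns out to be optimal.

\begin{prop}\label{prop:fnp}
For the (FDP, FNP) loss, every algebraic computation tree that finds a Bayes action has depth $\Omega(M\log M)$, even for posteriors with independent components.
\end{prop}

\begin{pf}
Scale the costs so that $C_0=c$ and $C_1=1-c$ with $0<c<1$, and put $\lambda=c(1-c)$. For $\bp\tr\one=cM$, take the independent posterior with mean $\bp$, so that $\bu=c(\one-\bp)$ and $\bv=(1-c)\bp$. The empty set and the full set both have expected loss $\lambda$. For $|S|=k\in\mathcal K$,
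$$\tilde L(S)=c\left(1-\frac{p(S)}k\right)+(1-c)\,\frac{cM-p(S)}{M-k}.$$
This is at least $\lambda$ exactly when $p(S)\le b_k$, where
$$b_k=M\phi(k/M),\qquad \phi(x)=\frac{cx(1-cx)}{c+(1-2c)x}.$$
Since $b_0=0$ and $b_M=cM$, condition (\ref{eq:major}) holds. Differentiation gives $\phi'(0)=1$, $\phi'(1)=0$ and
$$\phi''(x)=-\frac{2c^2(1-c)^2}{\{c+(1-2c)x\}^3}<0\qquad(0\le x\le1).$$
The increments of $b_k$ thus lie in $[0,1]$ and strictly decrease. Apply Proposition \ref{prop:lower} with $n=M$.
\end{pf}

\subsection{FDP and MDP Loss Functions}

For this pair, $e_m(k)=C_0(1-p_m)/k-C_1w_m$ when $k\ge1$. The split at $k$ in Algorithm \ref{alg:nest} therefore favors the genes with the largest values of
\begin{equation}\label{eq:score}
C_0\,p_m+k\,C_1\,w_m.
\end{equation}

\begin{thm}\label{thm:mdp}
For the (FDP, MDP) loss with any fixed $C_0,C_1>0$, Algorithm \ref{alg:nest} finds a Bayes action for every posterior in $O(M\log M)$ operations. Every algebraic computation tree that does so has depth $\Omega(M\log M)$.
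\end{thm}

\begin{pf}
The loss belongs to $\Lcon$ with $\omega(k)=k$, so the upper bound follows from Theorem \ref{thm:main}(a).

For the lower bound, scale the costs so that $C_0=1$ and $C_1=c$, and let $M$ be large. Define
$$(s,r)=\begin{cases}(\lfloor(1-c)M\rfloor,\ 1)&\text{if }c<1,\\ (1,\ c+1/M)&\text{if }c\ge1.\end{cases}$$
Since $s$ is an integer, the vertices of the polytope $\{\bp\in[0,1]^M:\bp\tr\one=s\}$ are the binary vectors with $s$ ones. Each $\bp$ in this polytope is therefore the mean of a posterior concentrated on $\{\btheta\tr\one=s\}$. For that posterior, $\bu=\one-\bp$ and $\bv=c\bp/s$. Hence $\tilde L(\varnothing)=c$, and for $|S|=k\ge1$,
$$\tilde L(S)=1+c-\left(\frac1k+\frac cs\right)p(S).$$
Put
$$\lambda=1+c-r,\qquad \psi(k)=\frac{rsk}{s+ck},\qquad b_k=\min\{s,\psi(k)\}.$$
As $r\ge1$, we have $\tilde L(\varnothing)\ge\lambda$. For nonempty $S$, the inequality $\tilde L(S)\ge\lambda$ is equivalent to $p(S)\le\psi(k)$. Since $p(S)\le s$ always holds, this gives (\ref{eq:major}).

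For both choices of $(s,r)$ we have $\psi(0)=0$, $\psi(1)\le1$ and $\psi(M)\ge s$. The function $\psi$ is strictly increasing and strictly concave. It follows that $b_M=s$, that the increments of $b_k$ are nonincreasing and lie in $[0,1]$, and that the positive increments are distinct. If $c<1$, at least $s$ increments are positive, because their sum is $s$. If $c\ge1$, then $\psi(M)=s$ and all $M$ are positive. Proposition \ref{prop:lower} applies with $n$ of order $M$.
\end{pf}

\section{Illustration with a Dependent Posterior}\label{sec:illus}

The next example shows that the ranking in Algorithm \ref{alg:nest} cannot be replaced by a sorting of $\bp$ or of $\bw$. Let $M=6$ and $B=\{1,2,3,4\}$. Suppose that the set $\{m:\theta_m=1\}$ equals $B$, $B\cup\{5\}$ or $\{6\}$, with posterior probabilities $0.5$, $0.3$ and $0.2$. Then
$$\bp=(0.8,0.8,0.8,0.8,0.3,0.2)\tr,\qquad \bw=(0.185,0.185,0.185,0.185,0.06,0.2)\tr.$$
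Take the (FDP, MDP) loss with $C_0=1$. A nonempty action that omits a gene of $B$ is strictly improved by adding that gene. Only the five actions in Table \ref{tab:ex} can therefore be Bayes.

\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|c|c|c|}\hline
Action & $\varnothing$ & $B$ & $B\cup\{5\}$ & $B\cup\{6\}$ & $B\cup\{5,6\}$\\\hline
$C_1=1/2$ & 0.500 & \textbf{0.330} & 0.400 & 0.350 & 0.383\\
$C_1=1$ & 1.000 & 0.460 & 0.500 & \textbf{0.380} & 0.383\\\hline
\end{tabular}
\caption{Posterior expected losses, with the minimum in bold.}\label{tab:ex}
\end{table}

When $C_1=1/2$, the Bayes action omits gene 6, which has the largest $w_m$. When $C_1=1$, it takes gene 6 and omits gene 5, although $p_5>p_6$. For either cost, the scores (\ref{eq:score}) at $k=3,4,5$ give $T_3\subset B$, $T_4=B$ and $T_5=B\cup\{6\}$, so Algorithm \ref{alg:nest} finds both answers.

For frailty-induced dependence, Wu and Pe\~na approximate the posterior by $R$ weighted particles. These particles define a distribution on $\Theta$, and its exact (FDP, MDP) Bayes action can now be obtained from them in $O(RM+M\log M)$ operations. The colon cancer study from which they sampled 500 genes has $M=41268$. At that size, forming every $\be(k)$ requires about $1.7\times10^9$ scores, whereas Algorithm \ref{alg:nest} forms fewer than $7.5\times10^5$.

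\section{Concluding Remarks}\label{sec:conclude}

The search for the BMDF is subquadratic throughout $\mathcal L$. For the pairs (FP, FN), (FDP, FNP) and (FDP, MDP), its exact orders under arbitrary dependence are $M$, $M\log M$ and $M\log M$. These statements concern the search alone. The cost of obtaining the posterior expectations (\ref{eq:uv}) depends on the statistical model.

For the full class we have not closed the gap between the exponents $1$ and $4/3$. Improving the exponent in Proposition \ref{prop:batch} would have consequences elsewhere. The $\tau$th smallest key is $\Sigma(t,\tau)-\Sigma(t,\tau-1)$. By simultaneous binary search, $O(\log M)$ batches of queries thus decide whether any of $M$ given points lies on any of $M$ given nonvertical lines. This is Hopcroft's problem, for which the best published bound known to us is $O(M^{4/3})$ (Chan and Zheng 2022). The observation does not rule out a faster method that minimizes $H$ without computing all its values, as Algorithm \ref{alg:nest} does on $\Lcon$. We also do not know whether the order $M\log M$ is attainable on all of $\Lmon(1)$.

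\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Basch, J., Guibas, L. J., and Hershberger, J. (1999), ``Data structures for mobile data,'' \emph{Journal of Algorithms}, 31, 1--28.
\item Ben-Or, M. (1983), ``Lower bounds for algebraic computation trees,'' in \emph{Proceedings of the 15th ACM Symposium on Theory of Computing}, 80--86.
\item Blum, M., Floyd, R. W., Pratt, V., Rivest, R. L., and Tarjan, R. E. (1973), ``Time bounds for selection,'' \emph{Journal of Computer and System Sciences}, 7, 448--461.
\item Cao, Y., Qi, H., and Wang, H. (2027), ``An $O(nk^{3/2-\varepsilon})$ bound for $k$-sets in three dimensions,'' arXiv:2612.48367.
\item Chan, T. M., and Zheng, D. W. (2022), ``Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees,'' in \emph{Proceedings of the 33rd ACM--SIAM Symposium on Discrete Algorithms}, 190--210.
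\item Dey, T. K. (1998), ``Improved bounds for planar $k$-sets and related problems,'' \emph{Discrete and Computational Geometry}, 19, 373--382.
\item Edelsbrunner, H., and Welzl, E. (1986), ``Constructing belts in two-dimensional arrangements with applications,'' \emph{SIAM Journal on Computing}, 15, 271--284.
\item Fujishige, S. (1980), ``Lexicographically optimal base of a polymatroid with respect to a weight vector,'' \emph{Mathematics of Operations Research}, 5, 186--196.
\item Gu (2026), preprint on planar $k$-sets, December 2026; cited from the statement in Cao, Qi and Wang (2027, Section 1.1).
\item Johnson, D. B., and Mizoguchi, T. (1978), ``Selecting the $K$th element in $X+Y$ and $X_1+X_2+\cdots+X_m$,'' \emph{SIAM Journal on Computing}, 7, 147--153.
\item Lewis, D. D. (1995), ``Evaluating and optimizing autonomous text classification systems,'' in \emph{Proceedings of the 18th ACM SIGIR Conference}, 246--254.
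\item Matou\v sek, J. (1992), ``Efficient partition trees,'' \emph{Discrete and Computational Geometry}, 8, 315--334.
\item M\"uller, P., Parmigiani, G., Robert, C., and Rousseau, J. (2004), ``Optimal sample size for multiple testing: the case of gene expression microarrays,'' \emph{Journal of the American Statistical Association}, 99, 990--1001.
\item OpenAI (2026), ``A power saving for planar halving lines,'' preprint, \texttt{github.com/openai/math}.
\item Overmars, M. H., and van Leeuwen, J. (1981), ``Maintenance of configurations in the plane,'' \emph{Journal of Computer and System Sciences}, 23, 166--204.
\item Sarkar, S. K., Zhou, T., and Ghosh, D. (2008), ``A general decision theoretic formulation of procedures controlling FDR and FNR from a Bayesian perspective,'' \emph{Statistica Sinica}, 18, 925--945.
\item Waegeman, W., Dembczy\'nski, K., Jachnik, A., Cheng, W., and H\"ullermeier, E. (2014), ``On the Bayes-optimality of F-measure maximizers,'' \emph{Journal of Machine Learning Research}, 15; arXiv:1310.4849.
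\item Wu, W., and Pe\~na, E. A. (2013), ``Bayes multiple decision functions,'' \emph{Electronic Journal of Statistics}, 7, 1272--1300. Statements are cited from the 2011 version, arXiv:1110.0043.
\end{list}

\end{document}
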